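# Optimal Terminal Times for a Non-Local Manufacturing Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis and Krstic stabilized a non-local model of a production line in finite time by holding the inlet density at the set point, and they asked whether smaller terminal times are possible. We answer this question for the disturbance-free model. Their feedback is time-optimal for all set points and all initial densities if and only if the speed $\lambda(W)$ is nonincreasing and the throughput $W\lambda(W)$ is nondecreasing in the total load $W$. For every nonincreasing speed we compute the minimal terminal time and bound the least worst-case excess over it among feedback laws that measure only $W$. This excess is determined exactly if the throughput is nondecreasing up to the set point, if $1/\lambda$ is convex, or if the throughput has lower limit zero at infinity. It then equals the smaller of the worst-case excess of the Karafyllis–Krstic feedback and an explicit restart time. In the first case the restart time is one nominal cycle time, and static, input-to-state stabilizing feedback laws approach the optimum.

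## 1. Introduction

A production line in which parts return many times to the same machines can be described by a continuity equation whose velocity depends on the total load (see [1]):

$$\frac{\partial\rho}{\partial t}+\lambda(W(t))\frac{\partial\rho}{\partial x}=0,\qquad W(t)=\int_0^1\rho(t,x)\,dx,\qquad \lambda(W(t))\rho(t,0)=u(t). \tag{1.1}$$

Here $\rho$ is the density of parts, $x\in[0,1]$ is the stage of production, $\lambda>0$ is the speed and the influx $u$ is the control. Well-posedness, controllability and stabilization of this model are studied in [3,4,6,7,8,9,12].

As an application of their estimates for the continuity equation, Karafyllis and Krstic [11] analyzed the feedback

$$u(t)=\rho_s\lambda(W(t)), \tag{1.2}$$

where $\rho_s>0$ is the set point. They proved that it reaches $\rho\equiv\rho_s$ in finite time and is robust to a multiplicative disturbance. Their terminal time grows with the initial density, and in Section 3 of [11] they left open whether it can be reduced.

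The closest earlier result is due to Coron, Kawski and Wang (Section 4 of [4]). For the speed $\lambda(W)=(1+W)^{-1}$, they proved that a constant inlet density is time-optimal for a transition between two equilibria. We know of no such result for general speeds and initial profiles, and of no lower bound that accounts for the information available to the controller. Optimal times for hyperbolic systems with local velocities are treated in [5,10].

We first characterize the speeds for which no control is ever faster than (1.2) (Theorem 2.1). They include the example discussed in [11]. For other speeds, (1.2) can be slower than the optimum by an arbitrarily large factor.

The optimal control, however, uses the whole initial profile, whereas (1.2) measures only $W$. We therefore ask how close to the optimum a feedback with this measurement can be, uniformly in the initial condition. For nonincreasing speeds we prove a lower bound that holds for all such feedback laws, including time-varying laws with memory, and we match it under any one of three hypotheses (Theorem 3.1). If the throughput is nondecreasing up to the set point, static laws suffice (Theorem 3.3).

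Two ideas are borrowed. Comparing a causal strategy with a fully informed one through indistinguishable instances is standard in online computation [2]. Restricting the influx at high load is the principle of the CONWIP policy [13].

Section 2 deals with minimal times and Section 3 with feedback from the total load. All proofs are in Section 4, and Section 5 lists what remains open.

**Notation:**

* $\Re_+=[0,+\infty)$, $a_+=\max(a,0)$ and $a\wedge b=\min(a,b)$. The profile at time $t$ is $\rho[t]$, and $\|\cdot\|_\infty$ is the norm of $L^\infty(0,1)$.
* As in [4], we assume throughout that $\lambda\in C^1(\Re_+;(0,+\infty))$. We call $\tau=1/\lambda$ the *cycle time* and $q(W)=W\lambda(W)$ the *throughput*.
* $X=C^1([0,1];(0,+\infty))$. The subset $X_0$ consists of the profiles with $\rho_0(0)=\rho_s$ and $\rho_0'(0)=0$, for which (1.1), (1.2) has a classical solution (Theorem 3.1 in [11]).

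## 2. Time-Optimality of the Constant Inlet Density

A *control* is a nonnegative function $u\in L^1_{loc}(\Re_+)$. For every control and every $\rho_0\in X$, system (1.1) has a unique weak solution $\rho\in C^0(\Re_+;L^1(0,1))$ with $\rho[0]=\rho_0$ (Theorem 2.3 in [4]). Its *terminal time* is

$$\inf\{t\ge0:\ \rho[t']=\rho_s\text{ a.e., for all }t'\ge t\}\in[0,+\infty].$$

We write $T_0(\rho_0)$ for the terminal time under (1.2), and $T^*(\rho_0)$ for the infimum of the terminal times over all controls. The set point is called *uncongested* if $q$ is nondecreasing on $[0,\rho_s]$.

**Theorem 2.1:** **(a)** *The equality $T_0=T^*$ holds on $X$ for every set point $\rho_s>0$ if and only if*

$$-1\le\frac{W\lambda'(W)}{\lambda(W)}\le0\quad\text{for all }W>0. \tag{2.1}$$

**(b)** *Let $\lambda$ be nonincreasing and fix $\rho_s>0$. Then $T_0=T^*$ on $X$ if and only if the set point is uncongested and*

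$$\rho_s\tau'(W)\le\tau(\rho_s)\quad\text{for all }W\ge\rho_s. \tag{2.2}$$

**(c)** *Let $\lambda$ be nonincreasing and fix $\rho_s>0$. There is a constant $C$ with $T_0\le CT^*$ on $X$ if and only if $\tau(W+\rho_s)/\tau(W)$ is bounded on $\Re_+$.*

**Remark 2.2:** **(a)** Condition (2.1) says that more load never raises the speed and never lowers the throughput. The threshold $-1$ also appears in [7], where it governs the stability of the linearization under outflux feedback.

**(b)** The speed $\lambda(W)=(1+W)^{-1}$ satisfies (2.1). If $\rho_0$ is not identically $\rho_s$ near $x=0$, formula (2.5) below gives

$$T^*(\rho_0)=T_0(\rho_0)=1+\frac{\rho_s}{2}+\int_0^1(1-x)\rho_0(x)\,dx.$$

Thus the bound $1+\max(\|\rho_0\|_\infty,\rho_s)$ of [11] can be sharpened, but no control is faster than the feedback of [11]. For constant $\rho_0$ we recover the optimality result of [4].

**(c)** For $\lambda(W)=\exp(-W^2)$ the ratio $T_0/T^*$ is unbounded at every set point.

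**(d)** The necessity statements are proved with initial conditions in $X_0$. They are therefore not caused by a failure of the compatibility conditions.

Theorem 2.1 is derived from a formula for $T^*$. For $\rho_0\in X$, let $c\in[0,1]$ be the largest number such that $\rho_0=\rho_s$ on $(0,c)$. Define

$$R(s)=\int_0^{(1-s)_+}\rho_0(x)\,dx,\quad s\ge0, \tag{2.3}$$

$$J_R(a)=\int_0^{1+a}\tau\big(R(s)+\rho_s(s-a)_+\big)\,ds,\quad a\ge0. \tag{2.4}$$

Thus $R(s)$ is the part of the initial load that remains after the line has advanced by the distance $s$.

**Proposition 2.3:** *For every $\rho_0\in X$,*

$$T_0(\rho_0)=\int_0^{1-c}\tau\big(R(s)+\rho_ss\big)\,ds. \tag{2.5}$$

*If $\lambda$ is nonincreasing, then*

$$T^*(\rho_0)=\min\Big(T_0(\rho_0),\ \min_{0\le a\le1}J_R(a)\Big), \tag{2.6}$$

*and this time is attained by closing the inlet until the line has advanced by some distance $a\in[0,1]$ and applying (1.2) afterwards.*

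Replacing the zero inlet density by a small positive one shows that (2.6) is also the infimum over positive controls.

## 3. Feedback from the Total Load

A *load feedback* is a map $K$ from $C^0(\Re_+;\Re_+)$ to the set of controls with the following properties.

- It is causal: if $W=\tilde W$ on $[0,t]$, then $K(W)=K(\tilde W)$ a.e. on $[0,t]$.
- It is well posed: for every $\rho_0\in X$ and $t>0$, system (1.1) with $u=K(W)$ has exactly one solution on $[0,t]$.

The map may depend on $\lambda$ and $\rho_s$, and it need not be continuous, time-invariant or memoryless. Let $T_K(\rho_0)$ be its terminal time. The least worst-case excess over the minimal time is

$$V=\inf_K\ \sup_{\rho_0\in X}\big(T_K(\rho_0)-T^*(\rho_0)\big). \tag{3.1}$$

Let $X^+$ be the set of *overloaded* profiles, namely those $\rho_0\in X_0$ with $\int_0^x\rho_0(y)\,dy\ge\rho_sx$ for all $x\in[0,1]$. Define

$$\Delta=\sup_{X}\,(T_0-T^*),\qquad \Delta^+=\sup_{X^+}\,(T_0-T^*), \tag{3.2}$$

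$$Q=\frac1{\rho_s}\min_{0\le v\le\rho_s}\Big(v\tau(v)+2\int_v^{\rho_s}\tau(y)\,dy\Big). \tag{3.3}$$

We call $Q$ the *restart time*. It is the minimum of (2.4) for the equilibrium profile, so it is the time needed to recover from an infinitesimal defect at the inlet.

**Theorem 3.1:** *Let $\lambda$ be nonincreasing and $\rho_s>0$. If a load feedback $K$ generates a different control from (1.2) for at least one $\rho_0\in X^+$, then*

$$\sup_{X_0}\,(T_K-T_0)\ge Q. \tag{3.4}$$

*Moreover,*

$$\min(\Delta^+,Q)\le V\le\min(\Delta,Q). \tag{3.5}$$

*The equality $\Delta^+=\Delta$, and hence*

$$V=\min(\Delta,Q), \tag{3.6}$$

*holds in each of the following cases.*

**(i)** *The set point is uncongested. In this case $Q=\tau(\rho_s)$.*

**(ii)** *The function $\tau$ is convex. In this case, with $k=\lim_{W\to\infty}\tau'(W)\in[0,+\infty]$,*

$$\Delta=\frac1{\rho_s}\int_0^{\rho_s}\big(ky-\tau(y)\big)_+\,dy. \tag{3.7}$$

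**(iii)** *$\liminf_{W\to\infty}q(W)=0$. In this case $\Delta=+\infty$.*

**Remark 3.2:** **(a)** By (3.4), a load feedback that gains any time over (1.2) on one overloaded profile loses almost a full restart time, or more, on some other profile.

**(b)** Let $\lambda(W)=(1+W)^{-\kappa}$. For $0\le\kappa\le1$ we have $V=0$. For $\kappa>1$ and $\rho_s\le1/(\kappa-1)$ we have $\Delta=+\infty$ and $V=(1+\rho_s)^\kappa$. So $V$ jumps at $\kappa=1$, which is the speed considered in [4,11].

**(c)** For $\lambda(W)=e^{-W}$ we have $V=e^{\rho_s}$ when $\rho_s\le1$, and $V=(2e^{\rho_s}-e)/\rho_s$ when $\rho_s\ge1$.

**(d)** For $\tau(W)=4W-3+4e^{-W}$ and $\rho_s=1/2$, formula (3.7) gives $0<\Delta<1=\tau(0)\le Q$. Here (1.2) is not time-optimal, yet no load feedback has a smaller worst-case excess.

The feedback used to prove $V\le Q$ has memory, and we make no stability claim for it. The next result provides static, stabilizing laws. We consider

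$$u(t)=\rho_s\lambda(W(t))\,\chi(W(t))\exp(b(t)), \tag{3.8}$$

where $b$ is a disturbance as in [11]. We write $T_\chi$ for the terminal time when $b\equiv0$.

**Theorem 3.3:** *Let $\lambda$ be nonincreasing, $\rho_s>0$ and $\varepsilon>0$. There is a nonincreasing $\chi\in C^1(\Re_+;(0,1])$, equal to $1$ on a neighborhood of $[0,\rho_s]$, such that on $X$*

$$T_\chi\le T^*+\varepsilon+\begin{cases}\tau(\rho_s)&\text{if the set point is uncongested,}\\ 2\tau(\rho_s)&\text{otherwise.}\end{cases} \tag{3.9}$$

*Furthermore, for every $\rho_0\in X$ and every bounded $b\in C^1(\Re_+)$, system (1.1), (3.8) has a unique solution. With $P=\|\ln(\rho_0/\rho_s)\|_\infty$, $B=\sup_{t\ge0}|b(t)|$ and $\gamma(y)=y-\ln\chi(\rho_se^y)$, this solution satisfies*

$$\Big\|\ln\frac{\rho[t]}{\rho_s}\Big\|_\infty\le\begin{cases}\gamma(\max(P,B))&\text{for }t\ge0,\\ \gamma(B)&\text{for }t\ge2\tau(\rho_se^P).\end{cases} \tag{3.10}$$

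The gain $\gamma$ is in general nonlinear, but it equals the identity near zero. At an uncongested set point, Theorems 3.1 and 3.3 settle the design problem. If $\Delta\le\tau(\rho_s)$, then (1.2) attains $V$. Otherwise the laws (3.8) approach $V=\tau(\rho_s)$, and no amount of memory does better.

## 4. Proofs of Main Results

Replacing $\rho$, $u$, $\lambda(\cdot)$ by $\rho/\rho_s$, $u/\rho_s$, $\lambda(\rho_s\,\cdot)$ leaves all times unchanged. We therefore take $\rho_s=1$.

We use the distance $s=\xi(t)=\int_0^t\lambda(W(t'))\,dt'$ as the independent variable. Define the inlet density $g$ by $g(s)=\rho_0(-s)$ for $s\in[-1,0]$ and $g(\xi(t))=u(t)\tau(W(t))$ for $t>0$. The representation by characteristics (Remark 2.4 in [4]) becomes

$$\rho(t,x)=g(\xi(t)-x),\quad W(t)=w(\xi(t)),\quad w(s):=\int_{s-1}^sg,\quad t=\int_0^{\xi(t)}\tau(w(s))\,ds. \tag{4.1}$$

In particular, $w(s)=R(s)+\int_0^sg$ for $s\in[0,1]$. Conversely, every bounded measurable $g\ge0$ on $(0,\infty)$ defines a control through (4.1).

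The terminal time is finite exactly when $\xi$ is unbounded and $g=1$ a.e. on $(S-1,\infty)$ for some $S\ge0$. With the least such $S$, it equals

$$\int_0^S\tau(w(s))\,ds. \tag{4.2}$$

**Proof of Proposition 2.3:** Under (1.2) we have $g=1$ on $(0,\infty)$ and $S=1-c$. This gives (2.5).

Let $\tau$ be nondecreasing, and consider any control with finite terminal time. Put $a=S-1$. If $a\le0$, the control is the one generated by (1.2). If $a>0$, then $g\ge0$ and $g=1$ on $(a,\infty)$ imply $w(s)\ge R(s)+(s-a)_+$ on $[0,1+a]$. So the terminal time is at least $J_R(a)$, with equality when $g=0$ on $(0,a)$. Finally, $J_R$ is continuous, $J_R(0)\ge T_0$, and $J_R(a)=J_R(1)+(a-1)\tau(0)$ for $a\ge1$. ◁

Let $\mathcal R$ be the class of continuous nonincreasing functions $R:[0,1]\to\Re_+$, extended by zero for $s>1$. We allow $R(1)>0$, which represents mass concentrated at the inlet. For $R\in\mathcal R$, $a\in[0,1]$ and $\sigma\in[0,1)$, put

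$$Y(s)=R(s)+s,\qquad D_R(a)=J_R(0)-J_R(a),\qquad n(\sigma)=\frac{\tau(1-\sigma)}{1-\sigma}.$$

Since $J_R(a)=\int_0^1\tau(Y(s)-s\wedge a)\,ds+\int_{1-a}^1\tau$, Fubini's theorem gives

$$D_R(a)=\int_0^a\int_\sigma^1\big(\tau'(Y(s)-\sigma)-n(\sigma)\big)\,ds\,d\sigma. \tag{4.3}$$

For nondecreasing $\tau$, Proposition 2.3 shows that

$$T_0-T^*\le\max_{0\le a\le1}D_R(a),\quad\text{with equality if }c=0. \tag{4.4}$$

**Lemma 4.1:** *For every $R\in\mathcal R$ there are profiles $\rho_{0,j}\in X_0$ with $c=0$ whose functions $R_j$ are uniformly bounded and converge to $R$ pointwise on $[0,1)$. If $Y\ge1$ on $[0,1]$, they can be chosen in $X^+$.*

**Proof:** Let $M(x)=R(1-x)$ on $[0,1]$. Extend $M$ continuously to $\Re$, constant on each side of $[0,1]$. Take a smooth probability density $\eta$ supported in $(0,1)$ and set

$$P_j(x)=\int M(x+y/j)\eta(y)\,dy+\frac{1+x}{j}.$$

On $[0,1]$ these functions are smooth, satisfy $P_j'>0$ and $P_j\ge M+1/j$, and converge uniformly to $M$.

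Take a smooth nondecreasing $\theta$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$ and equals $1$ on $[1,\infty)$. Put

$$M_j(x)=(1-\theta(jx))\,x+\theta(jx)P_j(x),\qquad\rho_{0,j}=M_j'.$$

Since $P_j(x)>x$ on $[0,1/j)$, we have $M_j'>0$ on $[0,1]$ and $M_j(x)>x$ on $(0,1/j)$. Also $M_j(0)=0$, $M_j'(0)=1$ and $M_j''(0)=0$. Hence $\rho_{0,j}\in X_0$, $c=0$, and $R_j(s)=M_j(1-s)$ converges as claimed. If $Y\ge1$, then $M(x)\ge x$ and therefore $M_j(x)\ge x$ on $[0,1]$. ◁

By dominated convergence, $J_{R_j}(a)\to J_R(a)$ for every $a$. For nondecreasing $\tau$, all $R\in\mathcal R$ and all $a\in[0,1]$, it follows from (4.4) that

$$D_R(a)\le\Delta,\qquad\text{and}\qquad D_R(a)\le\Delta^+\ \text{ if }Y\ge1\text{ on }[0,1]. \tag{4.5}$$

The set point is uncongested exactly when $\tau(y)/y$ is nonincreasing on $(0,1]$, that is, when $\tau'(y)\le\tau(y)/y$ there. The derivative $\tau'$ may still be large at small loads. The next lemma bounds its average along a path that must climb back at limited speed.

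**Lemma 4.2:** *Let the set point be uncongested and let $0<z\le1$. Let $Z:[\alpha,\beta]\to(0,z]$ be Lipschitz, with $Z'\le1$ a.e., $Z(\beta)=z$ and $\ell:=\beta-\alpha\le z$. Then*

$$\int_\alpha^\beta\tau'(Z(s))\,ds\le\ell\,\frac{\tau(z)}{z}.$$

**Proof:** Let $s_0$ maximize $\tau'(Z(s))$ and put $y=Z(s_0)$. Since $\tau'(y)-\tau'(Z)\ge0$ and $Z'\le1$,

$$\int_\alpha^\beta\big(\tau'(y)-\tau'(Z)\big)\,ds\ge\int_{s_0}^\beta\big(\tau'(y)-\tau'(Z)\big)Z'\,ds=(z-y)\tau'(y)-\tau(z)+\tau(y).$$

The bound $Z'\le1$ also gives $\ell-z+y\ge0$. Therefore

$$\int_\alpha^\beta\tau'(Z)\,ds\le(\ell-z+y)\tau'(y)+\tau(z)-\tau(y)\le\tau(z)-(z-\ell)\frac{\tau(y)}y.$$

The claim follows from $z\ge\ell$ and $\tau(y)/y\ge\tau(z)/z$. ◁

We record two consequences for an uncongested set point and $\sigma\in[0,1)$. Let $R$ come from $\rho_0\in X$, so that $Y(1)=1$. Apply Lemma 4.2 with $Z=Y-\sigma$ and $z=1-\sigma$ on the closure of each component of $\{s\in(\sigma,1):Y(s)<1\}$. Summing gives

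$$\int_{\{s\in(\sigma,1):\,Y(s)<1\}}\big(\tau'(Y(s)-\sigma)-n(\sigma)\big)\,ds\le0. \tag{4.6}$$

In addition,

$$\tau'(y-\sigma)\le\frac{\tau(y-\sigma)}{y-\sigma}\le n(\sigma)\quad\text{for }1\le y\le1+\sigma. \tag{4.7}$$

**Proof of Theorem 2.1:** *Part (b).* Suppose that the set point is uncongested and that (2.2) holds. In the inner integral of (4.3), the set where $Y<1$ contributes at most zero by (4.6). Where $1\le Y\le1+\sigma$, the integrand is nonpositive by (4.7). Where $Y>1+\sigma$, it is nonpositive because $\tau'(Y-\sigma)\le\tau(1)\le n(\sigma)$. Thus $D_R\le0$, and (4.4) gives $T_0=T^*$.

Conversely, suppose that $\Delta=0$. For $v>0$ take $R(s)=(v-s)_+$ on $[0,1]$. By (4.5), $D_R(a)\le0=D_R(0)$. Differentiating (4.3) at $a=0$ yields

$$\int_0^1\tau'(\max(v,s))\,ds\le\tau(1).$$

For $v\le1$ this says $v\tau'(v)\le\tau(v)$, and for $v\ge1$ it is (2.2).

*Part (a).* Under (2.1), $\lambda$ is nonincreasing and every set point is uncongested. Moreover, $\tau'(W)\le\tau(W)/W\le\tau(\rho_s)/\rho_s$ for $W\ge\rho_s$. So (b) applies.

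Conversely, suppose that $T_0=T^*$ for all set points. It suffices to show that $\tau$ is nondecreasing, since (b) then gives the other inequality in (2.1). Suppose instead that $\tau'<0$ at some positive load. Choose this load as the set point and normalize it to $1$. Pick $m>0$ such that $\tau$ is strictly decreasing on $[1,1+m]$, and then $a\in(0,1)$ such that

$$A:=(1-a)\tau(1+m)+2a\tau(1)<\tau(1).$$

Take the profiles of Lemma 4.1 for $R(s)=1-s$. Their times $T_0$ tend to $\tau(1)$. Apply to them the inlet density $g=1+m/a$ on $(0,a)$ and $g=1$ afterwards. The loads converge boundedly to a function with values in $[1,1+m]$ that equals $1+m$ on $[a,1]$. By (4.2), the terminal times have a limit at most $A$. This contradicts $T_0=T^*$.

*Part (c).* If $\tau(W+1)\le C\tau(W)$ with $C\ge1$, then $T_0\le C\int_0^1\tau(R)\,ds\le CJ_R(a)$ for all $a$. Hence $T_0\le CT^*$ by (2.6). Conversely, if $T_0\le CT^*$, apply Lemma 4.1 to $R\equiv m\ge1$ on $[0,1]$. This gives

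$$\tfrac12\tau(m+\tfrac12)\le J_R(0)\le CJ_R(1)\le2C\tau(m).$$

Using this twice bounds $\tau(m+1)/\tau(m)$ for $m\ge1$. Continuity bounds it on $[0,1]$. ◁

**Proof of Theorem 3.1:**

*Step 1: The lower bounds.* For $R_e(s)=(1-s)_+$ and $a\in[0,1]$ we have

$$J_{R_e}(a)=(1-a)\tau(1-a)+2\int_{1-a}^1\tau.$$

Since $J_{R_e}$ is increasing for $a\ge1$, it follows that $\min_{a\ge0}J_{R_e}(a)=Q$.

Suppose that $K$ differs from (1.2) for some $\rho_0\in X^+$, and let $g$ be the closed-loop inlet density. Let $d\ge0$ be the largest number such that $g=1$ a.e. on $(0,d)$. Then $d<\sup\xi$, and $g\ne1$ on a set of positive measure in every interval $(d,d+\varepsilon)$. Put $t_d=\xi^{-1}(d)$.

Assume first that $d<1$, and take $\varepsilon>0$ with $d+2\varepsilon<\min(1,\sup\xi)$. Choose $\tilde\rho_0\in X_0$ such that

$$\tilde\rho_0=1\text{ on }[0,1-d-2\varepsilon],\qquad\tilde\rho_0=\rho_0\text{ on }[1-d-\varepsilon,1],\qquad\int_0^1\tilde\rho_0=\int_0^1\rho_0.$$

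This is possible because the mass to be placed in the gap is $R(d+\varepsilon)-(1-d-2\varepsilon)$, which is at least $\varepsilon$ for an overloaded profile. The corresponding function $\tilde R$ equals $R$ on $[0,d+\varepsilon]$. By (2.5),

$$T_0(\tilde\rho_0)\le t_d+2\varepsilon\,\tau(R(0)+1). \tag{4.8}$$

By (4.1), the control that $K$ generates for $\rho_0$ produces the same load from $\tilde\rho_0$ up to the time $\xi^{-1}(d+\varepsilon)$. By causality and uniqueness, it is the closed-loop control for $\tilde\rho_0$ on that interval. Hence $\tilde g=g$ a.e. on $(0,d+\varepsilon)$.

Consequently, if $T_K(\tilde\rho_0)$ is finite, then $S=1+d+a$ for some $a>0$. Now $\tilde g=1$ a.e. on $(d+2\varepsilon-1,d)$ and on $(d+a,\infty)$, so

$$\tilde w(d+y)\ge(1-y)_++(y-a)_+\quad\text{for }2\varepsilon\le y\le1+a.$$

It follows that

$$T_K(\tilde\rho_0)\ge t_d+J_{R_e}(a)-2\varepsilon\tau(1)\ge t_d+Q-2\varepsilon\tau(1). \tag{4.9}$$

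Subtracting (4.8) and letting $\varepsilon\to0$ proves (3.4).

If $d\ge1$, then $g=1$ a.e. on $(d-1,d)$ and $t_d\ge T_0(\rho_0)$. In this case (4.9) holds for $\rho_0$ itself with $\varepsilon=0$, and (3.4) follows again.

Thus a load feedback either agrees with (1.2) on $X^+$ and has worst-case excess at least $\Delta^+$, or has worst-case excess at least $Q$. This proves the left inequality in (3.5).

*Step 2: The upper bound.* Since (1.2) is a load feedback, $V\le\Delta$. To prove $V\le Q$, let $v$ be a minimizer in (3.3). The minimized function has derivative $v\tau'(v)-\tau(v)$, which is negative at $0$, so $v>0$. Fix an integer $N\ge1$ and put

$$h=v/N,\qquad s_j=1-v+jh\quad(j=0,\dots,N).$$

Call $s_j$ *marked* if $R(s_j)=1-s_j$. The point $s_N=1$ is always marked. We prescribe $g$ in two phases.

- On $(0,1]$, set $g=1$ on each $(s_j,s_{j+1}]$ whose left endpoint is marked, and $g=0$ elsewhere.
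- Let $a=0$ if $T^*=T_0$, and otherwise let $a$ be the smallest minimizer of $J_R$ on $[0,1]$. Set $g=0$ on $(1,1+a]$ and $g=1$ afterwards.

This rule is a load feedback. The controller computes $\xi$ from $W$, recovers $R(s)=w(s)-\int_0^sg$, and applies $u=g(\xi)\lambda(W)$. At $s=1$ it knows $R$, and hence $\rho_0$. For signals that correspond to no $\rho_0\in X$ we set $a=0$. On each cell, and on $(1,\infty)$, the function $g$ is fixed by earlier data. So the closed loop has exactly one solution.

Let $p$ be the first marked point. Then $w=R$ on $[0,p]$. For $s\in[p,1]$, let $s_j$ be the last marked point not exceeding $s$. Then

$$w(s)\le(1-s_j)+(s_j+h-p)\le v+h.$$

For $s\in[0,1]$, let $s_i$ be the first marked point not smaller than $s$. Then

$$\int_s^1g\le h+1-s_i=h+R(s_i)\le h+R(s).$$

Also $\int_s^1g\le1-p$. Hence

$$w(1+s)\le\min\big(1-p,\ R(s)+h\big)+(s-a)_+\quad\text{for }0\le s\le1+a.$$

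Put $L=\max_{[0,3]}\tau'$. For every $r\in[p,1+a]$ these bounds give

$$\begin{aligned}\int_0^{1+r}\tau(w)\,ds&\le\int_0^p\tau(R)\,ds+(1-p)\tau(v+h)+\int_{1-p}^1\tau+\int_p^r\tau\big(R+(s-a)_++h\big)\,ds\\&\le\int_0^r\tau\big(R+(s-a)_+\big)\,ds+Q+3Lh.\end{aligned} \tag{4.10}$$

In the second line we used $R\le1$ on $[p,\infty)$, together with

$$(1-p)\tau(v)+\int_{1-p}^1\tau\le v\tau(v)+\int_v^1\tau\le Q,$$

which holds because $1-p\le v$. There are now three cases.

- If $T^*<T_0$, take $r=1+a$ in (4.10). Then $T_K\le J_R(a)+Q+3Lh=T^*+Q+3Lh$.
- If $T^*=T_0$ and $c<v$, let $r$ be the first grid point not smaller than $1-c$. Since $R(s)=1-s$ on $[1-c,1]$, this point and all later ones are marked. So $g=1$ on $(r,\infty)$, and (4.10) gives $T_K\le T_0+h\tau(1)+Q+3Lh$.
- If $T^*=T_0$ and $c\ge v$, all grid points are marked, and
$$T_K\le J_R(1-v)=\int_0^{1-c}\tau(R)\,ds+\int_v^c\tau+v\tau(v)+\int_v^1\tau\le T_0+Q.$$

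The error terms do not depend on $\rho_0$. Letting $N\to\infty$ gives $V\le Q$.

*Step 3: Case (i).* Here $v\tau'(v)-\tau(v)\le0$ on $[0,1]$, so $Q=\tau(1)$. By (4.4) and continuity in $a$, it suffices to prove $D_R(a)\le\Delta^+$ for $\rho_0\in X$ and $a\in[0,1)$. Define

$$E(x,y)=\int_0^x\big(\tau'(y-\sigma)-n(\sigma)\big)\,d\sigma.$$

Formula (4.3) becomes

$$D_R(a)=\int_0^1E(s\wedge a,Y(s))\,ds. \tag{4.11}$$

By (4.6), the set $\{Y<1\}$ contributes at most zero to (4.11). By (4.7), for $y\ge1$ the function $x\mapsto E(x,y)$ is nonincreasing for $x\ge y-1$. In particular, the set $\{Y=1\}$ also contributes at most zero.

Consider a component $(\alpha,\alpha+\ell)$ of $\{s\in(0,1):Y(s)>1\}$. We claim that

$$E\big((\alpha+s)\wedge a,\ Y(\alpha+s)\big)\le e(s):=E\big(s\wedge a,\ Y(\alpha+s)\big)\quad\text{for }0\le s\le\ell.$$

The two sides agree if $\alpha=0$ or $s\ge a$. Otherwise $Y(\alpha)=1$, so $Y(\alpha+s)-1\le s\le(\alpha+s)\wedge a$, and the monotonicity of $E$ proves the claim.

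Let $s^*$ maximize $e$ on $[0,\ell]$. We build an overloaded comparison path by following this component up to $s^*$ and then holding the load constant:

$$Y^*(s)=Y\big(\alpha+(s\wedge s^*)\big),\qquad R^*(s)=Y^*(s)-s,\qquad a^*=a\wedge s^*.$$

Then $R^*\in\mathcal R$ and $Y^*\ge1$ on $[0,1]$. Put $I=\int_0^{s^*}(e(s^*)-e(s))\,ds\ge0$. Formula (4.11) for $R^*$, together with (4.5), gives

$$e(s^*)-I=D_{R^*}(a^*)\le\Delta^+.$$

Since $\ell\le1$, the contribution of the component to (4.11) is at most

$$\int_0^\ell e(s)\,ds\le\ell\,e(s^*)-I\le\ell\,\big(e(s^*)-I\big)\le\ell\Delta^+.$$

The lengths of the components add up to at most $1$, and $\Delta^+\ge0$. Therefore $D_R(a)\le\Delta^+$.

*Step 4: Cases (ii) and (iii).* Let $\tau$ be convex. Then $\tau'\le k$, and (4.3) gives

$$D_R(a)\le\int_{1-a}^1\big(kz-\tau(z)\big)\,dz.$$

For $R\equiv m\ge1$ on $[0,1]$ we have $Y\ge1$, and $D_R(a)$ tends to this bound as $m\to\infty$. If $k=+\infty$, (4.5) gives $\Delta^+=+\infty$. If $k$ is finite, then $kz-\tau(z)$ is nondecreasing, so the maximum of the bound over $a$ is the right side of (3.7). By (4.4) and (4.5), it equals both $\Delta$ and $\Delta^+$.

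For (iii), the same choice of $R$ gives

$$\Delta^+\ge D_R(1)\ge\tfrac12\big(\tau(m+\tfrac12)-\tau(m)\big)-\tau(1)\quad\text{for all }m\ge1.$$

If $\Delta^+$ were finite, $\tau$ would grow at most linearly. Then $\liminf_{W\to\infty}q(W)>0$, contrary to the hypothesis. ◁

**Proof of Theorem 3.3:** Choose $\delta>0$ with $\tau(1+\delta)\le\tau(1)+\varepsilon/2$. Choose a nonincreasing $\chi\in C^1(\Re_+;(0,1])$ that equals $1$ on $[0,1+\delta/2]$ and satisfies

$$\chi(y)\max_{[0,y+1]}\tau'\le\varepsilon/2\quad\text{for }y\ge1+\delta. \tag{4.12}$$

*Well-posedness.* With $G(s)=\int_{-1}^sg$, the closed loop is equivalent to

$$G'(s)=\chi(w(s))e^{b(t(s))},\qquad t'(s)=\tau(w(s)),\qquad w(s)=G(s)-G(s-1),\qquad t(0)=0.$$

On each successive unit interval this is an ordinary differential system, locally Lipschitz in $(G,t)$. We have $0<g\le e^B$ for $s>0$, and hence $0<w\le e^{\max(P,B)}$. So there is a unique global solution, and $t(s)\to\infty$.

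*Estimate (3.10).* The bound on $w$ gives $|\ln g|\le\gamma(\max(P,B))$ on $[-1,\infty)$. For $s\ge1$ we have $w(s)\le e^B$, so $|\ln g(s)|\le\gamma(B)$. This proves the first estimate, and it proves the second whenever $\xi(t)\ge2$. If $P\le B$, the two bounds coincide. If $P>B$, then $w\le e^P$, and so $\xi(t)\ge2$ for $t\ge2\tau(e^P)$.

*Estimate (3.9).* Let $b\equiv0$. Then $g\le1$ on $(-c,\infty)$. It follows that $w\le1$, and hence $g=1$, on $(1-c,\infty)$. Thus $S\le2-c$ and

$$T_\chi\le\int_0^{1-c}\tau(w)\,ds+\tau(1). \tag{4.13}$$

Fix $s\in[0,1]$ and put $y=\max(R(s),1+\delta)$. We claim that $w(s)\le y+\chi(y)$. If $w>y$ on all of $[0,s]$, this follows from $w(s)=R(s)+\int_0^s\chi(w)$. Otherwise it follows by integrating $w'\le\chi(w)\le\chi(y)$ from the last point of $[0,s]$ at which $w\le y$. By (4.12),

$$\tau(w(s))\le\max\big(\tau(R(s)),\tau(1)\big)+\varepsilon.$$

Write $\tau(y)=\tau(y\wedge1)+\phi(y)$ with $\phi=(\tau-\tau(1))_+$. Since also $w\le Y$ on $[0,1]$, (4.13) yields

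$$T_\chi\le H+\tau(1)+\varepsilon,\qquad H:=\int_0^{1-c}\big(\tau(Y\wedge1)+\phi(R)\big)\,ds.$$

By (2.5) and (2.6), $\int_0^{1-c}\phi(R)\,ds\le T^*$. Hence $H\le T^*+\tau(1)$, which proves the second line of (3.9).

For an uncongested set point we show that $H\le T^*$. Clearly $H\le T_0$. Put $R^-(s)=\min(R(s),(1-s)_+)$. Apply Lemma 4.2 on $[\sigma,1]$ with $Z=(Y\wedge1)-\sigma$ and $z=1-\sigma$. By (4.3), this gives $J_{R^-}(0)\le J_{R^-}(a)$ for $a\in[0,1]$. On $[0,1+a]$ we also have

$$R^-(s)+(s-a)_+\le\big(R(s)+(s-a)_+\big)\wedge1.$$

Therefore

$$H\le J_{R^-}(0)+\int_0^1\phi(R)\,ds\le J_{R^-}(a)+\int_0^1\phi(R)\,ds\le J_R(a).$$

Formula (2.6) now gives $H\le T^*$. ◁

## 5. Concluding Remarks

For nonincreasing speeds, the answer to the question of [11] depends on congestion. If the throughput never decreases with the load, no control is faster than (1.2). If the throughput has lower limit zero at high loads, (1.2) can waste an unbounded amount of time. The best worst-case excess achievable from load measurements is then exactly the restart time $Q$, which is one nominal cycle time at an uncongested set point.

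Three questions remain. First, outside cases (i)–(iii) we have only the two-sided bound (3.5). Second, at a congested set point we do not know the best excess among Lyapunov stable feedback laws; Theorem 3.3 bounds it by $2\tau(\rho_s)$. Third, our terminal times concern exact arrival without disturbances. The proof of (3.4) uses exactness, through profiles that are at the set point on an upstream segment, and the constant may change if a tolerance is allowed.
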